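\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
\LARGE A Short Proof of Multiplicity in the Electronic Mail Game
with Secondary Signals
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} Grafenhofer and Kuhle study an electronic
mail game in which each player also sees the other's message count, overstated
by one with probability $\psi$ and exact otherwise, with independent errors.
Their main theorem gives two asymmetric equilibria for every cutoff $n\geq1$
when $\psi$ is small. This note proves it without enumerating signal values.
Both equilibrium strategies are a single rule: take the risky action unless you
can rule out a given event. Obedience to this rule follows from monotonicity and
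one likelihood ratio. The proof gives the exact range of $\psi$ for the
asymmetric equilibria, and on that range it also gives the symmetric ones.}\\
\textbf{Keywords: Coordination Games, Electronic Mail Game, Secondary Signals,
Evident Events}\\

\section{Introduction}

A player who takes a risky action in a coordination game needs some assurance
that his partner will take it too. In the mail game of \citet{Rub89}, no number
of confirmations provides this assurance, and the safe action spreads from
uninformed players to all others. \citet{GK15}, henceforth GK, show that the
spread can be halted. They give each player a \emph{secondary signal} about the
number of messages that the other has received. If this signal is accurate
enough, there are infinitely many asymmetric equilibria, in which one player
acts on his own count and the other on her signal about that count.

GK prove this theorem, their Proposition 3, by treating the two players
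separately and sorting their signals into nine cases. A second enumeration
yields their symmetric equilibria.\footnote{A later version of their paper is
\citet{GK16}. All numbering and comparisons here refer to the arXiv version.}
The present note replaces both enumerations with one argument. It starts from
the observation that, in each of these equilibria, the two players are doing the
same thing: there is an event $E$, defined by high message counts, and each takes
the risky action \emph{unless he can rule out} $E$. A player who has ruled out
$E$ knows that only a signal error can keep his partner from ruling it out as
well. A player who has not ruled it out is either sure of $E$, or else $E$ fails
only if his own signal is wrong. Hence each player expects his action to be
matched when errors are rare. This reasoning refers neither to the cutoff nor to
the identity of the player.

The idea of supporting coordination on an event that everybody believes with
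high probability whenever it occurs is due to \citet{MS89}. \citet{MSh97} survey
its use in coordination problems, and \citet{Dal12} and \citet{Kra16} relate such
events to equilibria of two-action games. The event $E$ is of this kind, although
no result from that literature is needed below. The two probability estimates in
the proof appear, for particular signal values, in steps 1(b) and 2(c)ii of GK's
proof. What this note adds is the common rule, together with the monotonicity
argument that lets these two estimates cover every signal.

Section \ref{game} sets up the game. Section \ref{main} proves the theorem and
then recovers GK's symmetric equilibria and welfare ranking. Section \ref{disc}
discusses the assumptions.

\section{The mail game with a random first sender}\label{game}

The model is that of GK. The state is $b$ with probability $p\in(0,\frac12)$ and
$a$ otherwise. Players 1 and 2 choose between $A$ and $B$, with payoffs
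\[
\begin{array}{r|cc}
\text{state }a & A & B \\ \hline
A & M,M & 0,-L\\
B & -L,0 & 0,0
\end{array}\qquad\qquad
\begin{array}{r|cc}
\text{state }b & A & B \\ \hline
A & 0,0 & 0,-L\\
B & -L,0 & M,M
\end{array}
\]
where $L>M>0$. In state $a$ no messages are sent. In state $b$ a fair coin, which
the players do not see, decides who is told the state; this counts as his first
message. Messages then pass back and forth until one is lost. Each is lost with
probability $\varepsilon\in(0,1)$, and we write $q=1-\varepsilon$. The
\emph{primary signal} $T_i$ is the number of messages that player $i$ receives.
The other player is denoted by $j$.

\subsection{Beliefs and best replies}

The counts differ by at most one, and $T_1=T_2=0$ exactly in state $a$. For the
remaining pairs,
\begin{equation}\label{prior}
P(T_1=s,\,T_2=t)=p\,\varepsilon\, q^{s+t-1}\times
\begin{cases}1 & \text{if } s=t,\\ \frac12 & \text{if } |s-t|=1.\end{cases}
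\end{equation}
So if $t\geq1$, and $s$ and $s+1$ are both feasible values of $T_j$ given $T_i=t$,
\begin{equation}\label{ratio}
\frac{P(T_j=s+1\mid T_i=t)}{P(T_j=s\mid T_i=t)}\in\Big\{2q,\ \frac q2\Big\}.
\end{equation}

In state $b$, switching from $A$ to $B$ gains $M$ against $B$ and loses $L$
against $A$. In state $a$ the switch does worse against both. Let $\beta$ be the
probability that player $i$ assigns to $j$ playing $B$. Then $A$ is a best reply
whenever $\beta\leq L/(L+M)$. If $T_i\geq1$, he knows that the state is $b$, and
$B$ is a best reply if and only if $\beta\geq L/(L+M)$, that is, if and only if
the odds on $j$ playing $B$ are at least $L/M$.

\section{Signals about the other player's count}\label{main}

Player $i$ also observes a \emph{secondary signal} $Z_i$. It is correct,
$Z_i=T_j$, with probability $1-\psi$, and equals $T_j+1$ with probability
$\psi<1$. As in GK's calculations, the two errors are independent of each other
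and of the state and the counts. Equilibrium means Bayesian Nash equilibrium, and
outcomes of probability zero are discarded.

An event is \emph{possible} for player $i$ if it has positive probability given
$(T_i,Z_i)$. The largest value of $T_j$ that is possible for him is
\begin{equation}\label{max}
\min\{Z_i,\,T_i+1\}.
\end{equation}
Indeed, $T_j$ exceeds neither number. If $Z_i\leq T_i+1$, the signal may be
correct, and otherwise $T_j$ must equal $T_i+1$. Finally, put
\[
\psi^*:=\frac{qM}{2L+qM}<\frac12 .
\]
The following is GK's theorem, with ``$\psi$ sufficiently small'' made
exact.\footnote{The bound printed in step 2(c)ii of GK's proof has $2L-qM$ in
the denominator. This is a slip of sign: the posterior computed there leads to
$\psi^*$. Their statement is unaffected. In their second equilibrium, player 1's
condition $T_2\geq n$ is to be read as $T_1\geq n$.}

\begin{prop}\label{asym}
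Let $n\geq1$. Suppose that player 1 plays $B$ if and only if $T_1\geq n+1$ and
$Z_1\geq n$, and that player 2 plays $B$ if and only if $Z_2\geq n+1$ and
$T_2\geq n$. This profile is an equilibrium if and only if $\psi\leq\psi^*$. The
same holds with the players' roles exchanged.
\end{prop}

\begin{proof}
By symmetry it suffices to treat the first profile. Let $E=\{T_1\geq n+1\}$.
Player 1 sees whether $E$ occurs, and on $E$ we have $Z_1\geq T_2\geq n$. By
\eqref{max}, $E$ is possible for player 2 exactly when $Z_2\geq n+1$ and
$T_2\geq n$. Both strategies are therefore the rule
\begin{equation}\label{rule}
\text{\emph{play $B$ if and only if $E$ is possible for you.}}\tag{R}
\end{equation}
The event $E$ is \emph{increasing}: if it holds at one feasible pair of counts,
it holds at every feasible pair that is at least as large in both coordinates.
It also implies $T_1,T_2\geq1$. Let $\psi\leq\psi^*$, and let $i$ be either
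player.

\emph{Suppose that the rule tells $i$ to play $A$.} Then $E$ has not occurred. If
$Z_j$ is correct, no pair of counts that is possible for $j$ exceeds the true
pair in either coordinate, so $j$ rules out $E$ too. Thus $j$ plays $B$ only if
her signal is wrong. Hence $\beta\leq\psi<\frac12<L/(L+M)$, and $A$ is a best
reply.

\emph{Suppose that the rule tells $i$ to play $B$.} Then $T_i\geq1$. Since $j$
plays $B$ whenever $E$ occurs, it suffices that $i$ is sure of $E$ or puts odds
of at least $L/M$ on it. If he is not sure, one of the two candidates $Z_i-1$ and
$Z_i$ for $T_j$ gives $E$ and the other does not. As $E$ is increasing, the
larger one gives $E$. By Bayes' rule and \eqref{ratio}, his odds on $E$ are
\begin{equation}\label{odds}
\frac{1-\psi}{\psi}\cdot\frac{P(T_j=Z_i\mid T_i)}{P(T_j=Z_i-1\mid T_i)}
\;\geq\;\frac{1-\psi}{\psi}\cdot\frac q2\;\geq\;\frac LM ,
\end{equation}
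where the prior ratio is evaluated at the observed value of $Z_i$, and the last
inequality is $\psi\leq\psi^*$. So the profile is an equilibrium.

Conversely, for player 2 with $(T_2,Z_2)=(n,n+1)$ the first inequality in
\eqref{odds} is an equality, and player 1 plays $B$ only on $E$. If
$\psi>\psi^*$, she therefore strictly prefers $A$ to the prescribed $B$.
\end{proof}

The asymmetry of these equilibria thus lies in the event and not in the players'
reasoning. Player 1 relies on his primary signal, and player 2 on her secondary
signal, because these are the signals that bear on $E$. Other events give other
equilibria.

\begin{prop}\label{gen}
Let $\psi\leq\psi^*$, and let $E$ be an increasing event, determined by
$(T_1,T_2)$, that implies $T_1,T_2\geq1$. Then it is an equilibrium for both
players to follow \eqref{rule}. In particular, for every $n\geq1$ there is a
symmetric equilibrium in which player $i$ plays $B$ if and only if $T_i\geq n+1$
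and $Z_i\geq n+1$.
\end{prop}

\begin{proof}
The two best-reply arguments above use no other property of $E$. For the last
claim, take $E=\{T_1\geq n+1,\ T_2\geq n+1\}$ and apply \eqref{max}.
\end{proof}

This gives the existence part of GK's Proposition 4. It also gives their
Proposition 5, which asks for a bound on $\psi$ that is uniform in small
$\varepsilon$: since $\psi^*$ increases with $q$, all of these equilibria exist
whenever $\varepsilon\leq\frac12$ and $\psi\leq M/(4L+M)$. Their welfare ranking,
Proposition 6, holds on the whole range where the asymmetric equilibria exist.
Welfare here is the sum of the players' expected payoffs.

\begin{prop}\label{welfare}
Let $\psi\leq\psi^*$ and $n\geq1$. Welfare in the asymmetric equilibria of
Proposition \ref{asym} is strictly decreasing in $n$, and strictly exceeds
welfare in the symmetric equilibrium of Proposition \ref{gen} with the same $n$.
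\end{prop}

\begin{proof}See Appendix \ref{appW}.\end{proof}

\section{Discussion}\label{disc}

Rubinstein's induction needs a player at the edge of the risky region who thinks
it likely that his partner is outside it. With accurate secondary signals and an
increasing event there is no such player: whoever considers $E$ possible
considers it probable. In the language of \citet{MS89}, inequality \eqref{odds}
makes $E$ an evident belief event at level $L/(L+M)$.

The geometric distribution of the counts enters the existence proof only through
its support and the ratio \eqref{ratio}. For this reason the proof carries over
to the protocol in which player 1 always starts, as Appendix \ref{appR} shows. It
does depend on the errors being independent and one-sided. A signal that could
understate the other's count would require a different argument, and no claim is
made about that case.

\appendix

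\section{Proof of Proposition \ref{welfare}}\label{appW}

In both kinds of equilibrium, the players choose $(A,A)$ in state $a$, and they
choose $(B,B)$ exactly on $E$. Up to the constant $2M(1-p)$, welfare is therefore
$2M\,P(E)-L\,P(D)$, where $D$ is the event that their actions differ. For
$k\geq1$, the total $T_1+T_2$ is at least $k$ with probability $pq^{k-1}$.

In the first asymmetric equilibrium, $E$ requires a total of at least $2n+1$ if
player 1 starts, and at least $2n+2$ otherwise. The event $D$ occurs when
$(T_1,T_2)$ is $(n,n)$ or $(n,n+1)$ and $Z_2$ is wrong. By \eqref{prior}, welfare is
\[
W_n=p\,q^{2n-1}\Big[Mq(1+q)-L\psi\varepsilon\Big(1+\frac q2\Big)\Big],
\]
and by symmetry it is the same in the second asymmetric equilibrium.

In the symmetric equilibrium, $E$ requires a total of at least $2n+2$. The event
$D$ occurs when the counts are $n+1$ and $n$ and the player with the higher count
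has a wrong signal. Welfare is $\widetilde W_n=p\,q^{2n}\,[\,2Mq-L\psi\varepsilon\,]$,
so that
\[
W_n-\widetilde W_n=p\,\varepsilon\,q^{2n-1}\Big[Mq-L\psi\Big(1-\frac q2\Big)\Big].
\]
Since $\psi\leq\psi^*$ implies $L\psi\leq Mq/2$, the brackets in both displays are
positive. The first does not depend on $n$, so $W_n$ is strictly decreasing. The
second gives $W_n>\widetilde W_n$. \qed

\section{The protocol in which player 1 always starts}\label{appR}

GK's Proposition 7 concerns Rubinstein's original protocol, in which it is always
player 1 who is told the state. It follows from the same proof.

\begin{prop}
Suppose that player 1 always starts, and let $n\geq1$. The first profile of
Proposition \ref{asym} is an equilibrium if and only if $\psi\leq qM/(L+qM)$.
\end{prop}

\begin{proof}
The feasible pairs $(s,t)$ now satisfy $s-t\in\{0,1\}$, and each one other than
$(0,0)$ has probability $p\,\varepsilon\,q^{s+t-1}$. Formula \eqref{max} still holds
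for player 2, the only player for whom the proof of Proposition \ref{asym} uses
it. The ratio in \eqref{ratio} always equals $q$. That proof therefore applies with
$q$ in place of $q/2$ in \eqref{odds}, which turns the bound $\psi^*$ into
$qM/(L+qM)<\frac12$.
\end{proof}

\end{document}
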